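# Exponential Lower Bounds for Swap Search in Team Selection with Two Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given the errors of $n$ experts in $k$ past rounds, the Team Selection problem asks for a team whose average forecast has the least squared error. Fazli, Ghazimatin, Habibi and Haghshenas proposed a tabu search for it that swaps one member at a time. We prove three worst-case results for $k=2$. First, there are instances and starting teams from which every sequence of improving swaps needs $2^{\Omega(n)}$ steps to reach a local optimum. Second, for fixed $\epsilon>0$ and tabu tenure at most $(1/2-\epsilon)n$, the tabu search can make $2^{\Omega(n)}$ improving iterations in a row. Third, deciding whether an expert belongs to the local optimum reached by best swaps is PSPACE-complete. Each starting team is the one the algorithm itself selects when ties are broken by index. With one round, every sequence of improving swaps is known to have polynomial length.

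**Keywords:** Team Selection · Tabu Search · Local Search · Lower Bounds · PSPACE-Complete

## 1 Introduction

An organization with little historical data often relies on the average forecast of a few experts, and must choose them from a short record of past predictions. Fazli et al. (2014) called this the Team Selection problem. Let $z_i\in\mathbb Q^k$ list the errors of expert $i$ in $k$ rounds. For a given team size $m$, the goal is to minimize

$$f(S)=\Big\|\frac1m\sum_{i\in S}z_i\Big\|^2,\qquad |S|=m.$$

They proved NP-hardness and showed that a relaxation is solvable in polynomial time. This relaxation, the Weight Assignment problem, minimizes $\|\sum_i w_iz_i\|^2$ over probability vectors $w$.

Their Tabu Search starts with the $m$ heaviest experts of an optimal $w$. Each iteration finds the best swap of a member with a non-member that is not tabu. If this swap lowers $f$, it is made. Otherwise either it or a random swap is made. Swapped experts are tabu for a number of iterations called the *tenure*. The search stops when it attains the relaxed optimum, or after $MaxIter\ge1$ consecutive iterations without a new best team. It was fast in their experiments, but no running time bound was given.

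One might expect a polynomial bound for short records, since the experts then interact through only $k$ sums. We show that this fails already for $k=2$.

Call a sequence of improving swaps a *descent*, and a team with no improving swap a *local optimum*. Call $S_0$ the *Max-Weights team* if every optimal $w$ vanishes outside $S_0$ and some optimal $w$ is positive on all of $S_0$. We list its members first. Tabu Search then starts at $S_0$ if ties are broken by index, and also if the solver returns an optimum of maximal support. We assume one of these conventions. Some convention is needed, because with two rounds there is always an optimum with at most three nonzero weights.

We first reformulate the two-round problem (Sec. 2). We then construct instances in which every descent from the Max-Weights team to a local optimum is exponentially long (Sec. 3). A tabu list can interrupt a descent, so Tabu Search needs a second construction (Sec. 4), which also gives PSPACE-completeness (Sec. 5). Finally, we compare our parameters with the best possible ones (Sec. 6).

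### 1.1 Related works

The closest work is that of Rohwedder et al. (2024) on two-machine scheduling, which corresponds to one round. They bounded the number of improving swaps by $O(n^4)$. For moves involving three jobs, they exhibited one exponentially long improving sequence. Our bounds use ordinary swaps, and Theorem 1 holds for every choice of improving swaps.

Exponential lower bounds for local search on binary quadratic functions are classical (Haken and Luby, 1988; Schäffer and Yannakakis, 1991; Papp, 2007). Papadimitriou et al. (1990) proved PSPACE-completeness for predicting the outcome of local search. Manthey et al. (2024) obtained both kinds of result for Euclidean two-cluster problems, with the dimension part of the input. These results do not bound the rank of the quadratic form, which is at most two in our instances.

Planar lower bounds are known for $k$-means with a growing number of clusters (Vattani, 2011) and for 2-Opt (Englert et al., 2014). We borrow their pattern of a gadget that makes a smaller gadget run twice. The alternation of two ladders used below is a form of Cournot's classical best-response adjustment. The new difficulty is that all gadgets must communicate through a single sum.

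## 2 Block Systems

A *system* is a finite family of *blocks*, each a finite set of *options*. An option $o$ has an integer *size* $a(o)$ and an integer *cost* $c(o)$. Sizes within a block are distinct. A *state* $\sigma$ chooses one option from each block, and $a(\sigma)$ and $c(\sigma)$ are the totals. At an integer *bias* $h$, put

$$\theta=h+a(\sigma),\qquad \Phi(\sigma)=\theta^2+c(\sigma).$$

A *move* changes the option of one block, and its *gain* is the decrease in $\Phi$. The move *gains* if this is positive and *loses* if it is negative. It is *steepest* if it gains, and gains strictly more than any other move. When blocks are added to a system, their sizes act on the old blocks as extra bias.

**Lemma 1.** *Take a system with $m\ge2$ blocks and nonnegative costs, a bias, and a state $\sigma_0$ of cost zero. One can construct in polynomial time a two-round instance with integer errors and one expert per option such that:*

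1. *$\sigma_0$ is the Max-Weights team of size $m$;*
2. *from a state, a swap between different blocks gives a team worse than every state;*
3. *among a state and the states one move from it, smaller $\Phi$ implies smaller $f$.*

*The errors have $O(\log n+\beta)$ bits if the data of the system have $\beta$ bits.*

*Proof.* Put $\hat c(o)=0$ for $o\in\sigma_0$ and $\hat c(o)=4c(o)+1$ otherwise. Let $M=1+|h|+\sum_o(|a(o)|+\hat c(o))$. Option $o$ of block $i$ receives the errors

$$z_o=\Big(2a(o)+\frac{2h}{m}+10M(2i-m-1),\ \ \frac Mm+\frac{\hat c(o)}{2M}\Big).$$

If $\sigma$ differs from $\sigma_0$ in $d(\sigma)$ blocks, then

$$m^2f(\sigma)=M^2+4\Phi(\sigma)+d(\sigma)+\frac{\hat c(\sigma)^2}{4M^2}\le7M^2.$$

The last term lies in $[0,1/4]$, and $d$ varies by at most two among the states in claim 3. This proves claim 3. After a swap between blocks, the first coordinate of the sum has absolute value at least $18M$, which proves claim 2.

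Every weighted average has second coordinate at least $M/m$, with equality exactly when it is supported on $\sigma_0$. The first coordinates of the members of $\sigma_0$ take both signs, so some strictly positive weighting of them averages to zero. This proves claim 1. Finally, multiply all errors by $2mM$. ∎

We use two tools to control moves. A system has *scale* $G$ if $|a(\sigma)|\le G$ for all states and $|c(o)-c(o')|\le G|a(o)-a(o')|$ within each block. A move that changes the size by $\delta$ then satisfies

$$|\text{gain}+2\theta\delta|\le3G|\delta|,\qquad \text{gain}\le4G|\theta|+6G^2.\tag{1}$$

In particular, when $|\theta|\ge2G$, a move gains if $\theta\delta<0$ and loses otherwise.

A *ladder* is a block with strictly monotone sizes $x_0,x_1,\dots$ and *thresholds* $\xi_0,\xi_1,\ldots\in\frac12\mathbb Z$ that are strictly monotone in the opposite direction. Its costs are the integers given by

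$$c_0=0,\qquad c_{p+1}-c_p=(\xi_p+x_p)^2-(\xi_p+x_{p+1})^2.\tag{2}$$

The ladder *sees* $\rho$ if the bias and the sizes of all other blocks sum to $\rho$. The *step* from option $p$ to option $p+1$ has *length* $|x_p-x_{p+1}|$ and gain

$$2(x_p-x_{p+1})(\rho-\xi_p).\tag{3}$$

The gain of a longer move is the sum over its steps, and all gaining steps precede all losing ones. Thus option $p$ is the unique best option when $\rho$ lies strictly between $\xi_{p-1}$ and $\xi_p$, with missing thresholds read as infinite.

## 3 Long Descents

We build systems $\Sigma_j$ with units $U=100\cdot1000^j$, each with a distinguished block. Let $a_{\min}$ and $a_{\max}$ be the sizes of the smallest and largest states. In the *ready* state, of size $a_{\rm rdy}$, the distinguished block has its smallest option and every other block has its largest. A state is *done* if the distinguished block has its largest option.

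**Lemma 2.** *For each $j\ge0$ there is such a system, with $13j+4$ options and scale $30U$, satisfying the following.*

1. *We have $a_{\min}\le-25U$ and $a_{\rm rdy}\ge-21U$. Done states have size in $[13U,21U]$, and all other states have size at most $6U$.*
2. *At bias $10U$, suppose the distinguished block has its smallest option. Then all its moves lose. A move of another block gains if it increases the size and loses otherwise.*
3. *At bias $0$, take any sequence of non-losing moves from the ready state. All its states have size at least $a_{\rm rdy}$, and each is done or has a gaining move. No state is done before $2^j$ moves, and every state after a done state is done.*

*Proof.* For $j=0$, take a distinguished ladder with sizes $-20U,20U$ and threshold $U$, and a second ladder with sizes $0,-6U$ and threshold $0$. The claims follow from (3).

Given $\Sigma=\Sigma_j$, let $K=1000U$. Add two ladders, of which $Y$ becomes the distinguished block:

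$$X:\ 0,\ -2K+10U,\ -2K,\ -3K,\ -5K+10U,\ -5K,\ -6K,$$

$$Y:\ -20K,\ K,\ 2K,\ 4K,\ 5K,\ 20K.$$

Starting from their first options, they are meant to step in the order $Y,Y,X,X,X,Y,Y,X,X,X,Y$. This defines stages $0,\dots,11$. The table gives the sum $H$ of their sizes and a *trigger* $t$ for the next step. The quantities $a_{\min},a_{\max},a_{\rm rdy}$ refer to $\Sigma$.

| Stage | $H$ | Next step | Trigger $t$ | $\Sigma$ at that step |
|---|---|---|---|---|
| 0 | $-20K$ | $Y$ | $a_{\max}+\frac12$ | largest |
| 1, 6 | $K$ | $Y$ | $a_{\min}+\frac12$ | smallest |
| 2, 7 | $2K$ | $X$ | $a_{\min}-\frac12$ | smallest |
| 3, 8 | $10U$ | $X$ | $a_{\rm rdy}-\frac12$ | ready |
| 4, 9 | $0$ | $X$ | $10U$ | done |
| 5, 10 | $-K$ | $Y$ | $a_{\max}+\frac12$ | done |

The threshold of a step is its trigger plus the size of the other ladder in that stage. These thresholds increase along $X$ and decrease along $Y$, as required. The new system has scale $30K$ by (2), and claim 1 follows from the lists of sizes.

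For claim 2, take bias $10K$ with $Y$ at its first option. Then $Y$ sees at least $4K-30U$, which is above all its thresholds. The ladder $X$ sees at most $-10K+30U$, which is below all its thresholds. Also $\theta\le-10K+30U$, so (1) applies to the blocks of $\Sigma$.

It remains to prove claim 3. Write $a$ for the current size of $\Sigma$. In its own stage, a step of length $\ell$ has gain $2\ell(a-t)$ for $X$ and $2\ell(t-a)$ for $Y$. Suppose for now that the ladders make only their intended steps.

- In stage 0, $\Sigma$ is in its largest state and stays there by (1). The next step gains.
- In stages 1 and 6, $\Sigma$ can only shrink, and it has a gaining move until it is smallest. The next step loses before that moment and gains afterwards.
- In stages 2 and 7, $\Sigma$ stays smallest, and the next step gains.
- In stages 3 and 8, claim 2 for $\Sigma$ makes it grow to its ready state and stay there. The next step loses before that moment and gains afterwards.
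- In stages 4 and 9, claim 3 for $\Sigma$ applies. The next step loses until $\Sigma$ is done, which takes at least $2^j$ moves, and gains afterwards.
- In stages 5 and 10, $\Sigma$ can only grow, so it stays done. The next step gains.

We now check that every unintended ladder move loses in these states. Call a step *displaced* if the other ladder is not at the option it has in that step's stage. The other ladder is then at least $K$ away from that option, whereas $|a-t|\le61U$. By (3), a displaced past step gains, and a displaced future step loses at least $\ell K$.

The step into the current stage continues to gain throughout that stage. In stages 4 and 9 this uses $a\ge a_{\rm rdy}$; in the other stages it follows from the triggers and the list above. The latest step of the other ladder, if any, is displaced and also gains. Hence all backward moves lose. The next step of the ladder whose turn it is not is displaced, so its forward moves lose too.

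Finally, the ladder whose turn it is might skip ahead. If its next step loses, all its forward moves lose. Otherwise $\Sigma$ is as in the last column of the table, and claim 1 gives these bounds.

| Stage | Next step gains at most | Following step of that ladder loses at least |
|---|---|---|
| 0 | $21K$ | $74KU$ |
| 1, 6 | $K$ | $K^2$ |
| 2, 7 | $2K$ | $60U^2$ |
| 3, 8 | $10U$ | $8KU$ |
| 4 | $22KU$ | $K^2$ |
| 5 | $33KU$ | $74KU$ |

Stages 9 and 10 have no following step. Since $U\ge100$ and $K=1000U$, each loss exceeds the corresponding gain. Every skip therefore loses.

Thus the stages occur in order, and a gaining move exists until stage 11, which is done and cannot be left. Stages 4 and 9 together take at least $2^{j+1}$ moves. After stage 0 the total size is at least $-K-30U$, which exceeds the size of the new ready state. ∎

The main result of this section follows.

**Theorem 1.** *For every $N\ge1$ there is a two-round instance with $13N+4$ experts and $O(N)$-bit integer errors in which every descent from the Max-Weights team to a local optimum has at least $2^N$ swaps.*

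*Proof.* Take $\Sigma_N$ and let $K$ be its unit. Replace bias $0$ by $K$ and each cost $c(o)$ by $c(o)-2Ka(o)$. This changes $\Phi$ by a constant.

The ready state now uses a cheapest option of every block. For the blocks of $\Sigma_{N-1}$ this holds because their scale is less than $2K$. A step of $X$ or $Y$ from sum $H$ to sum $H'$ now changes the cost by $(H+t+K)^2-(H'+t+K)^2$. This is positive for each step of $X$. Relative to its first option, the other options of $Y$ cost $357,352,348,343,118$ in units of $K^2$, each with error less than $3$.

Subtract the least cost in each block and apply Lemma 1 to the ready state. A descent is then a sequence of non-losing moves, and a local optimum has no gaining move. Claim 3 of Lemma 2 gives the bound. ∎

## 4 Tabu Search

The descents above move some experts twice in quick succession, which a tabu list may forbid. We now construct a long sequence of steepest moves in which any two moves of the same block are more than $T$ iterations apart. The sequence will also carry out a computation.

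### 4.1 Registers and clocks

A *command* is a triple $(h,s,t)$ with $s=\pm1$. The *margin* of a state is $s(a(\sigma)-t)$. A system of scale $G$ *executes* the command by a nonempty sequence of steepest moves at bias $h$ if:

- $|h|,|t|\le G$;
- the margin is positive in the last state and negative in all earlier states;
- every move from the last state has gain less than $G$ times the margin.

A *schedule* is a list of commands executed in turn.

A *threshold program* acts on bits $b_1,\dots,b_r$ with positive even weights $\omega_1,\dots,\omega_r$. Put $W=1+\sum_l\omega_l$. The program is a list of instructions $(l,\gamma)$, with $\gamma$ odd and $|\gamma|\le W$. Such an instruction sets $b_l$ to $1$ if $\sum_{i\ne l}\omega_ib_i<\gamma$, and to $0$ otherwise.

Fix $T\ge1$. Put $D_i=20W+i$ for $1\le i\le T+1$, $D=\sum_iD_i$ and $B=10D$. We use the following blocks, writing options as (size, cost).

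- *Register* $l$ has options zero $(0,0)$, one $(\omega_l,2B\omega_l)$ and parked $(-10Bl,0)$.
- *Clock* $i$ has options up $(0,0)$ and down $(-D_i,0)$.

A *sweep* consists of $T+1$ consecutive moves that switch all clocks in order of decreasing $D_i$. For integers $\alpha$ and $\varepsilon$ with $|\varepsilon|\le2W$, define

$$\mathrm{Down}(\alpha)=(B-\alpha,\,-1,\,\alpha-D+10W),\qquad \mathrm{Up}(\varepsilon)=(D-B+\varepsilon,\,+1,\,-10W).$$

**Lemma 3.** *Take a system of scale $G\ge2B$ consisting of the registers, the clocks and some ladders, and one of these commands with $|h|,|t|\le G$. Suppose a block other than a clock has a steepest move which, for some $0\le\mu<W$,*

- *lowers the size to $\alpha+\mu$ with all clocks up, for $\mathrm{Down}(\alpha)$, or*
- *raises the size to $\mu-D$ with all clocks down, for $\mathrm{Up}(\varepsilon)$.*

*Suppose that afterwards every ladder move loses whenever $|\theta|\le2B$. Then this move followed by a sweep executes the command.*

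*Proof.* After the first move, $\theta$ is within $3W$ of $B$ or of $-B$, respectively. Hence $0.8B\le|\theta|\le2B$ throughout the sweep.

Moves to or from a parked option give $|\theta|\ge8B$ and lose. Other register moves gain at most $6BW$. Switching a remaining clock gains $D_i(2|\theta|-D_i)>30BW$, and this is increasing in $D_i$. Switching a clock back loses. So the sweep consists of steepest moves.

Since every $D_i>20W$, the margin is negative until the last clock switches. It is then at least $9W$, and $6BW<9GW$. ∎

A *machine* for a map $F:\{0,1\}^r\to\{0,1\}^r$ is a system as in Lemma 3 together with a schedule. Each ladder has a *home* option $(0,0)$, and its other options have nonnegative cost and size at least $10B$ in absolute value. Let $\langle b\rangle$ be the state with registers equal to $b$, clocks up and ladders home. For every $b$ we require:

- the schedule takes $\langle b\rangle$ to $\langle F(b)\rangle$;
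- each command contains a sweep, and the last is an Up command ending with a sweep;
- clocks move only in sweeps, and a sweep lies between any two moves of the same register or ladder.

**Lemma 4.** *The map computed by a nonempty threshold program has a machine of scale $20Br^2$, with no ladders and two commands per instruction.*

*Proof.* For $(l,\gamma)$ use $\mathrm{Down}(-10Bl)$ and then $\mathrm{Up}(-\gamma-\omega_l/2)$. Let $\mu=\sum_{i\ne l}\omega_ib_i$. Any move changes the cost by less than $B^2$.

In the first command, parking register $l$ gives $\theta=B+\mu$. Staying put or making any other move gives $|\theta|\ge8B$. So parking register $l$ is steepest.

In the second command, only the two moves that unpark register $l$ give $|\theta|<8B$, and both give $|\theta|\le2B$. The value of $\Phi$ with option one minus its value with option zero is $2\omega_l(\mu-\gamma)$, which is nonzero by parity. Thus the steepest move writes the required bit. Lemma 3 completes both commands. ∎

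### 4.2 Doubling

A schedule changes the bias from outside. We next add two ladders that make these changes themselves.

**Lemma 5.** *A machine for $F$ with scale $G$ and $R/2$ commands extends to a machine for $F\circ F$ with three commands, scale $10^6RG$ and $2R+3$ further options. The first new command runs the old schedule twice.*

*Proof.* Write the old schedule twice, as $(h_p,s_p,t_p)$ for $1\le p\le R$. Note that $s_R=+1$. Put $K=100G$ and $L=1000RK$. Add ladders with options $X_0,\dots,X_{R+1}$ and $Y_0,\dots,Y_R$, of sizes

$$x_0=4L-K,\qquad x_p=-pK,\qquad x_{R+1}=x_R-2L,$$

$$y_0=K-L,\qquad y_p=pK+h_p\qquad(1\le p\le R).$$

Their thresholds are $\xi_p$ and $\eta_p$, where $\xi_0=y_0-10G$, $\eta_0=x_1+10G$, and for $p\ge1$,

$$(\xi_p,\eta_p)=\begin{cases}(y_p+t_p,\ x_{p+1}+10G)&\text{if }s_p=+1,\\ (y_{p+1}-10G,\ x_p+t_p)&\text{if }s_p=-1.\end{cases}$$

The value $\eta_R$ is unused. All steps have length at least $98G$, and

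$$\xi_{p-1}\le y_p-10G<y_p-G\le\xi_p,\qquad \eta_{p-1}\ge x_p+10G>x_p+G\ge\eta_p.\tag{4}$$

*The run.* Take bias $0$, and let $a\in[-G,G]$ be the size of the old system. At $(X_p,Y_p)$ with $1\le p\le R$, the old system has bias $h_p$, while $X$ sees $y_p+a$ and $Y$ sees $x_p+a$. By (3) and (4), both ladders are at their unique best options while the margin of command $p$ is negative. So that command is carried out.

When the margin becomes positive, the best option of one ladder advances by one. This ladder is $X$ if $s_p=+1$ and $Y$ otherwise. Its step gains at least $196G$ times the margin, so it is steepest.

If $p<R$, the other ladder now sees what it will see at the start of command $p+1$. Its unique best option is therefore $p+1$. If this step has length $\ell$, it gains $2\ell(10G\pm a)\ge18G\ell$. Here $|\theta|\le\ell+2G$, so by (1) an old block gains at most $4G\ell+14G^2$. The step is steepest, and command $p+1$ begins.

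At $(X_0,Y_0)$, the best options are $X_1$ and $Y_0$. The same estimates show that $X$ steps first and $Y$ second. Hence steepest moves lead from $(X_0,Y_0,\langle b\rangle)$ to $(X_{R+1},Y_R,\langle F(F(b))\rangle)$.

Now translate the sizes of each new ladder so that $X_0$ and $Y_0$ have size zero, and move $x_0+y_0=3L$ into the bias. By (2), the first step of $X$ costs $8L^2-80LG$ and its last costs $-4L^2+4L(h_R+t_R)$. The first step of $Y$ costs $(L-10G)^2-(h_1+10G)^2$. Every other step changes the cost by at most $4K^2$. The following entries are therefore correct to within $0.001$.

| Option | $X_0$ | $X_1,\dots,X_R$ | $X_{R+1}$ | $Y_0$ | $Y_1,\dots,Y_R$ |
|---|---|---|---|---|---|
| Size$/L$ | $0$ | $-4$ | $-6$ | $0$ | $1$ |
| Cost$/L^2$ | $0$ | $8$ | $4$ | $0$ | $1$ |

So $X_0$ and $Y_0$ are valid home options. By (2), the new system has scale $10L=10^6RG$.

The run executes the command $(3L,-1,-9L/2)$. Indeed, $\theta\ge-L-G$ before the last move and $|\theta+2L|\le2G$ after it, so the final margin is at least $L/4$. At that point neither new ladder has a gaining move, and by (1) every old block gains less than $L^2$.

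*The reset.* The other two commands are $\mathrm{Down}(a(X_{R+1}))$ and $\mathrm{Up}(0)$. The table determines the values of $\Phi/L^2$ below to within $0.1$.

In the Down command the initial value is $6$. Sending $Y$ home gives $4$, moves of $X$ give $18$ or $50$, and all other moves give $6$. So sending $Y$ home is steepest. Afterwards, whenever $|\theta|\le2B$, moves of $X$ raise the value from $4$ to $12$ or $36$. Moves away from a home option also lose, so Lemma 3 applies.

In the Up command the initial value is $40$. Sending $X$ home gives $0$, and the other moves give $24$, $30$ or $40$. Lemma 3 applies again, and the final state is $\langle F(F(b))\rangle$.

*The spacing.* The old schedule ends with a sweep, so repeating it preserves the spacing of the old blocks. In the run, successive moves of a new ladder are separated by an old command, which contains a sweep. The last step of $Y$ and its reset are separated by command $R$. The last step of $X$ and its reset are separated by the Down sweep. ∎

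**Theorem 2.** *For all $N,T\ge1$ there is a two-round instance with $2T+15N+1$ experts and $O(N+\log T)$-bit integer errors on which Tabu Search, started at the Max-Weights team, begins with at least $2^N$ improving iterations. This holds whenever all tenures are at most $T$, for every $MaxIter\ge1$ and all random choices.*

*Proof.* Apply Lemma 4 to one instruction on one bit of weight $2$, and then apply Lemma 5 $N$ times. The number of options is $3+2(T+1)+11+15(N-1)$. The first command of the final machine runs the original schedule $2^N$ times at one fixed bias. Apply Lemma 1 with this bias and $\sigma_0=\langle0\rangle$.

Each steepest move becomes the unique best swap. Two moves of the same block are at least $T+1$ iterations apart: clocks always switch in the same order, and moves of any other block are separated by a sweep. Hence the best swap is never tabu.

Each of these swaps gives a new best team, so no random move occurs and the failure counter stays at zero. The relaxed optimum cannot be attained while an improving swap remains. ∎

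Adding blocks with the single option $(0,0)$ gives any larger $n$. For $T\le(1/2-\epsilon)n$, the bound is therefore $2^{\Omega(\epsilon n)}$.

## 5 PSPACE-Completeness

A long descent might still have an easily computed endpoint. Running a general program in the registers rules this out unless P = PSPACE.

**Theorem 3.** *Given a two-round instance, a team $S_0$ and an expert, it is PSPACE-complete to decide whether the expert belongs to the local optimum reached from $S_0$ by best swaps, with ties broken by index. For each fixed $T$, hardness holds even when $S_0$ is the Max-Weights team and Tabu Search with tenures at most $T$ makes the same swaps up to that optimum.*

*Proof.* Simulation gives membership in PSPACE.

For hardness, take a polynomial-space Turing machine and an input. Encode its initial configuration by zeros and let halting configurations repeat. With scratch variables, one step is a polynomially long list of assignments $u_l\leftarrow\mathrm{NOR}(u_i,u_j)$ on variables $u_1,\dots,u_q$, where $l\notin\{i,j\}$ and $i=j$ is allowed. Let $u_q$ record acceptance. For a polynomially bounded $N\ge2$, the input is accepted exactly when $u_q=1$ after $2^N$ repetitions.

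To obtain a threshold program, add a mask bit $v_i$ for each $u_i$, and give both weight $2^i$. Masks are zero between assignments. An assignment is carried out as follows.

1. For $p=q,\dots,1$, update $v_p$ with threshold $\sum_{p'\ge p}2^{p'}-1$. Each higher pair contributes exactly $2^{p'}$, and the lower pairs contribute at most $2^p-2$ in total. So this sets $v_p=1-u_p$.
2. Clear $v_i,v_j,v_l$ with threshold $-1$.
3. Update $u_l$ with threshold $1+\sum_{p\notin\{i,j,l\}}2^p$. This writes $1$ exactly when $u_i=u_j=0$.
4. Clear all masks.

Apply Lemma 4 and then Lemma 5 $N$ times. In the last application only, replace $t_R=-10W$ by $t_R=2^q-1$. Since $|t_R|\le G$, inequalities (4) and the table of costs remain valid. Apply Lemma 1 as before, and ask about the expert $X_{R+1}$ of the last application.

The run is unchanged until the last sweep of command $R$ ends. The old system then has size $a=\sum_i2^iu_i$, and $\theta=D-B+a$.

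If $u_q=0$, then $a<t_R$, so all moves of the two newest ladders lose. So do moves of home ladders and clocks, and all parking moves. Since $\theta+B\ge D>W$, changing a register from one to zero gains and the reverse change loses. The descent clears the registers and stops with $X_R$ in the team.

If $u_q=1$, then $a\ge t_R+1$. The step to $X_{R+1}$ gains at least $4L>6BW$ and is steepest. Afterwards $\theta\le-L$, so by (1) a move of an old block gains exactly when it increases the size. Thus $a$ stays above $t_R$, and the two newest ladders never move again. Each further best swap sends an old block to its largest option, where the clocks already are. The descent stops with $X_{R+1}$ in the team.

In both cases, after the last sweep no clock moves and every other block moves at most once. None of these swaps is tabu. ∎

On these instances, Tabu Search with $MaxIter=1$ returns that local optimum. For larger $MaxIter$, the theorem concerns the first local optimum it reaches.

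## 6 Comparison

We compare the parameters of Theorems 1 and 2 with the limits that any such example must obey.

**The number of rounds.** With one round every descent has $O(n^4)$ swaps. We recall the argument of Rohwedder et al. (2024) in our notation. Let $s=\sum_{i\in S}z_i$. While $s$ keeps its sign, the sum of the members' ranks in the order of the $z_i$ changes strictly monotonically, which allows at most $n^2$ swaps. An improving swap of $i$ and $j$ that changes the sign leaves $|s|<|z_i-z_j|/2$, so this pair is never swapped again. There are thus fewer than $n^2$ sign changes.

**The tenure.** If swapped experts are frozen for $T$ iterations, then $T+1$ consecutive swaps involve $2T+2$ different experts. So the constant $1/2$ in the tenure bound cannot be increased.

**The precision.** Suppose that the errors in two rounds are integers of absolute value at most $Z$. Then $m^2f$ is an integer between $0$ and $2m^2Z^2$. A descent of length $2^{\Omega(n)}$ therefore needs $\Omega(n)$-bit errors, and our examples use $O(n)$ bits.

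## 7 Conclusion

For Team Selection, the worst-case length of descents changes completely between one round and two. With one round all descents are polynomially short. With two, every descent from the Max-Weights team to a local optimum can be exponentially long. Tabu Search can then take exponential time for any tenure up to $(1/2-\epsilon)n$, and predicting the endpoint of the best-swap descent is PSPACE-complete.

The examples rely on very small relative improvements, so they do not conflict with good performance on random data. We have not determined whether some method other than descent can find a local optimum in polynomial time for a fixed number of rounds.
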